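# A short proof of periodic event-triggered consensus for first-order multi-agent systems with a spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic event-triggered algorithm of Liu, Ji and Zhang is revisited for single integrators on a fixed digraph with a spanning tree. The agents share a sampling period $h>0$ and a constant delay $0\le\tau<h$. Consensus, with an explicit limit, is proved whenever the gain $\delta_i>0$ and the threshold $\sigma_i\ge0$ of each agent satisfy $\sqrt{\sigma_i}+(1+2\tau/h)\delta_i<1$. This condition is weaker than the original one, so all four original theorems follow. The proof consists of one scalar inequality per agent and a maximum principle for sums of squares. It needs neither a block decomposition of the Laplacian nor eigenvalue estimates, and it treats the cases with and without delay together.

## 1 Introduction

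Consensus is a basic task for a network of agents. For first-order agents on a fixed digraph, the usual linear protocol achieves it exactly when the digraph has a spanning tree [9,12]. That protocol requires continuous communication, and event-triggered control is a way to avoid this cost.

In [1], control updates were triggered by state-dependent errors, and in [13] broadcasts were triggered by time-dependent thresholds. Meng and Chen [5] checked for events only at sampling instants. Nowzari and Cortés [8] used a threshold formed from squared differences of broadcast states, with a periodic version for strongly connected balanced digraphs. Yi, Lu and Chen [14] used such a threshold under a spanning tree, with continuous monitoring. An asynchronous periodic scheme was given in [6].

Liu, Ji and Zhang [4] divided the gain of each agent by its in-degree and by the sampling period. Their main result is that consensus then holds under a spanning tree for every sampling period, provided the gains, thresholds and relative delay are small enough. They first treat strongly connected digraphs by a weighted Lyapunov function. They then put the Laplacian in block triangular form and estimate the coupling between components with a second Lyapunov function. This step is written out for two components without delay, and the general delayed case is only outlined. The same passage through components is used in [14,15], and we know of no shorter proof of the result of [4].

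This paper contributes the following.

- First, the result of [4] is proved in full by one short argument, for any number of components and with or without delay.
- Second, for the same algorithm and $0\le\tau<h$, the argument replaces the condition $\sigma_i+(2+4\tau/h)\delta_i<1$ of [4] by the weaker condition $\sqrt{\sigma_i}+(1+2\tau/h)\delta_i<1$.

We show that the sum of the squared deviations of an agent from the limit is at most a constant plus the average of these sums over its neighbors. We then select the agent with the largest sum and follow the edges from it back to the roots, where a conserved average bounds that sum.

The ingredients have precedents. Deducing convergence from a series of squares, and adding differences along a path, are both in [4]. Our one-agent estimate is an inequality of input-feedforward passivity type. Proskurnikov and Mazo [11] used such inequalities, for delayed integrators among others, and added them with positive weights over a strongly connected digraph. Following a maximum along edges is the classical maximum principle on graphs; related arguments are applied to the states in [7] and to averaging inequalities in [10]. What we add is its application to the finite-horizon sums of squares, which removes the need to treat components one at a time.

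*Notations:* $\mathcal I_n=\{1,\dots,n\}$. For real sequences $a,b$ and an integer horizon $N\ge0$, write $\langle a,b\rangle=\sum_{l=0}^Na(l)b(l)$ and $\|a\|=\langle a,a\rangle^{1/2}$. The dependence on $N$ is suppressed.

## 2 Preliminaries

We fix the graph terminology and then recall the model of [4].

Let $G$ be a digraph on $\mathcal I_n$ without self-loops. Put $a_{ij}=1$ if $j$ is a *neighbor* of $i$, meaning that $i$ receives information from $j$, and $a_{ij}=0$ otherwise. The in-degree is $d_i=\sum_ja_{ij}\le n-1$, and the Laplacian is $L=\mathrm{diag}\{d_1,\dots,d_n\}-[a_{ij}]$.

A *chain* from $i$ to $r$ is a list of distinct agents $i=i_0,i_1,\dots,i_k=r$, each a neighbor of the preceding one. Thus $0\le k\le n-1$. An agent $r$ is a *root* if there is a chain from every agent to $r$. The digraph has a *spanning tree* if the set $\mathcal R$ of roots is nonempty. A neighbor of a root is again a root. Hence $\mathcal R$ induces a strongly connected digraph, whose Laplacian $L_{\mathcal R}$ is a principal submatrix of $L$.

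Let $h>0$, $0\le\tau<h$, $\delta_i>0$ and $\sigma_i\ge0$. Agent $i$ has a continuous state $x_i(t)\in\mathbb R$ and a broadcast state $\hat x_i(t)$, and it obeys

$$
\dot x_i(t)=-\frac{\delta_i}{hd_i}\sum_{j=1}^na_{ij}\,[\hat x_i(t-\tau)-\hat x_j(t-\tau)],\qquad t\ge\tau. \tag{1}
$$

If $0\le t<\tau$ or $d_i=0$, then $\dot x_i(t)=0$ instead. The broadcast state starts at $\hat x_i(0)=x_i(0)$ and is constant on each interval $[lh,(l+1)h)$. At time $lh$, $l\ge1$, an agent with $d_i>0$ sets $\hat x_i(lh)=x_i(lh)$ if

$$
[x_i(lh)-\hat x_i((l-1)h)]^2>\frac{\sigma_i}{4d_i}\sum_{j=1}^na_{ij}\,[\hat x_i((l-1)h)-\hat x_j((l-1)h)]^2. \tag{2}
$$

In all other cases the broadcast state is unchanged.

Suppose that $G$ has a spanning tree. The consensus value in [4] is defined as follows. By the Perron–Frobenius theorem [3, Chapter 8], the Laplacian of a strongly connected digraph has a unique left null vector with entries summing to one, and these entries are positive. Let $(\xi_r)_{r\in\mathcal R}$ be this vector for $L_{\mathcal R}$, and put

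$$
\mu_r=\frac{\delta_r^{-1}d_r\xi_r}{\sum_{s\in\mathcal R}\delta_s^{-1}d_s\xi_s},\qquad c=\sum_{r\in\mathcal R}\mu_rx_r(0). \tag{3}
$$

If there is only one root, it has no neighbors, and we take $\mu_r=1$. The weights $\mu_r$ are positive and sum to one, and

$$
\sum_{r\in\mathcal R}\mu_rx_r(t)=c,\qquad t\ge0. \tag{4}
$$

Indeed, a single root does not move. With several roots, the derivative of the left side is zero for $t<\tau$, and for $t\ge\tau$ it is a multiple of $\xi^TL_{\mathcal R}\hat x_{\mathcal R}(t-\tau)=0$.

## 3 Systems with or without time delay

We first estimate one agent and then combine the estimates along chains.

### 3.1 A single agent

Put $p_{ij}=a_{ij}/d_i$ if $d_i>0$. If $d_i=0$, put $p_{ii}=1$ and $p_{ij}=0$ for $j\ne i$. Then $\sum_jp_{ij}=1$ for every $i$. For $l\ge0$, define

$$
y_i(l)=\hat x_i(lh)-c,\qquad z_i(l)=x_i(lh+\tau)-c,
$$

$$
g_i(l)=\sum_jp_{ij}[y_i(l)-y_j(l)],\qquad q_i(l)=\sum_jp_{ij}[y_i(l)-y_j(l)]^2.
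$$

By the Cauchy–Schwarz inequality, $|g_i(l)|\le\sqrt{q_i(l)}$. By (1), $\dot x_i=-\delta_ig_i(l)/h$ on $[lh+\tau,(l+1)h+\tau)$. Hence

$$
z_i(l+1)=z_i(l)-\delta_ig_i(l),\qquad z_i(0)=y_i(0)=x_i(0)-c. \tag{5}
$$

For $l\ge1$, integration over $[lh,lh+\tau]$ gives

$$
z_i(l)-y_i(l)=[x_i(lh)-\hat x_i(lh)]-\frac{\tau}{h}\,\delta_ig_i(l-1).
$$

The bracket is zero if (2) holds or $d_i=0$. Otherwise (2) fails, and the square of the bracket is at most $\sigma_iq_i(l-1)/4$. Therefore

$$
|z_i(l)-y_i(l)|\le\rho_i\sqrt{q_i(l-1)},\qquad l\ge1,\qquad\text{where }\ \rho_i=\frac{\sqrt{\sigma_i}}2+\frac{\tau}{h}\,\delta_i. \tag{6}
$$

For a horizon $N$, let $Q_i=\sum_{l=0}^Nq_i(l)=\sum_jp_{ij}\|y_i-y_j\|^2$. Summing squares, and using $z_i(0)=y_i(0)$, we get

$$
\|g_i\|\le\sqrt{Q_i},\qquad\|z_i-y_i\|\le\rho_i\sqrt{Q_i}. \tag{7}
$$

**Lemma 1.** *For every agent $i$ and every horizon $N$,*

$$
(1-\delta_i-2\rho_i)\,Q_i+\|y_i\|^2\le\frac{z_i(0)^2}{\delta_i}+\sum_jp_{ij}\|y_j\|^2. \tag{8}
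$$

**Proof.** Squaring (5) and summing over $l=0,\dots,N$ gives

$$
0\le z_i(N+1)^2=z_i(0)^2-2\delta_i\langle z_i,g_i\rangle+\delta_i^2\|g_i\|^2.
$$

With (7), this yields

$$
2\langle y_i,g_i\rangle=2\langle z_i,g_i\rangle+2\langle y_i-z_i,g_i\rangle\le\frac{z_i(0)^2}{\delta_i}+(\delta_i+2\rho_i)Q_i.
$$

On the other hand, the identity $2a(a-b)=(a-b)^2+a^2-b^2$ gives

$$
2\langle y_i,g_i\rangle=Q_i+\|y_i\|^2-\sum_jp_{ij}\|y_j\|^2.
$$

Comparing the last two displays proves (8). ∎

### 3.2 A network with a spanning tree

**Theorem 1.** *Let $G$ have a spanning tree, and let $h>0$, $0\le\tau<h$, $\delta_i>0$ and $\sigma_i\ge0$ satisfy*

$$
\sqrt{\sigma_i}+\Big(1+\frac{2\tau}{h}\Big)\delta_i<1,\qquad i\in\mathcal I_n. \tag{9}
$$

*Then every solution of (1), (2) satisfies $\lim_{t\to\infty}x_i(t)=c$ for all $i$, with $c$ given by (3).*

**Proof.** Condition (9) says that $\delta_i+2\rho_i<1$. Define the following constants, none of which depends on the horizon:

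$$
\varepsilon=\min_i\,(1-\delta_i-2\rho_i)>0,\qquad C=\max_i\frac{z_i(0)^2}{\delta_i},\qquad B=\sqrt{n^nC/\varepsilon}.
$$

Fix $N$, and choose an agent $m$ for which $\|y_m\|$ is largest. Put $w_i=\|y_m\|^2-\|y_i\|^2\ge0$. Since $\sum_jp_{ij}=1$, Lemma 1 gives

$$
\varepsilon Q_i+\sum_jp_{ij}w_j\le C+w_i,\qquad i\in\mathcal I_n. \tag{10}
$$

All terms on the left are nonnegative. So if $j$ is a neighbor of $i$, then $w_j\le d_i(C+w_i)$, and hence $C+w_j\le n(C+w_i)$.

Take any root $r$ and a chain from $m$ to $r$. Since $w_m=0$, every agent $i$ on the chain, including $r$, has $C+w_i\le n^{n-1}C$. By (10) again, it has $nQ_i\le B^2$. For each of the at most $n-1$ steps $i,j$ of the chain, it follows that

$$
\|y_i-y_j\|\le\sqrt{d_iQ_i}\le B.
$$

Also $\|y_r-z_r\|\le B$, by (7) and $\rho_r<1$. The triangle inequality now gives $\|y_m-z_r\|\le nB$ for every root $r$. By (4), the sequence $\sum_{r\in\mathcal R}\mu_rz_r$ is zero, so

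$$
\|y_m\|=\Big\|\sum_{r\in\mathcal R}\mu_r(y_m-z_r)\Big\|\le nB.
$$

By the choice of $m$, we have $\sum_{l=0}^Ny_i(l)^2\le n^2B^2$ for all $i$. Since $N$ was arbitrary, $y_i(l)\to0$ for all $i$. Then $q_i(l)\to0$, and (6) gives $z_i(l)\to0$. Finally, on $[lh+\tau,(l+1)h+\tau]$ the function $x_i(t)-c$ is affine, with end values $z_i(l)$ and $z_i(l+1)$. Hence $x_i(t)\to c$. ∎

The result of Liu, Ji and Zhang is a special case.

**Corollary 1** ([4, Theorems 1–4]). *Let $G$ have a spanning tree and let $h>0$ be arbitrary. Suppose that $0<\delta_i<\frac12$ and $0<\sigma_i<1-2\delta_i$ for all $i$, and that*

$$
0\le\tau<h\beta,\qquad\beta=\min\Big\{1,\ \min_i\frac{1-2\delta_i-\sigma_i}{4\delta_i}\Big\}. \tag{11}
$$

*Then every solution of (1), (2) satisfies $\lim_{t\to\infty}x_i(t)=c$ for all $i$, with $c$ given by (3).*

**Proof.** By (11), $\tau<h$ and $\sigma_i+(2+4\tau/h)\delta_i<1$. Since $2\sqrt{\sigma_i}\le1+\sigma_i$,

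$$
2\Big[\sqrt{\sigma_i}+\Big(1+\frac{2\tau}h\Big)\delta_i\Big]\le1+\sigma_i+\Big(2+\frac{4\tau}h\Big)\delta_i<2.
$$

Thus (9) holds. ∎

**Remark 1.** In the notation of [4], $\mathcal R$ is the last strongly connected component $SCC_K$, and the componentwise triggering rule is (2) with the agents relabeled. Theorems 2 and 4 there are the cases $\tau=0$ and $\tau>0$ of Corollary 1. Theorems 1 and 3 are the same cases with $\mathcal R=\mathcal I_n$.

**Remark 2.** The vector $\xi$ is needed only to name the limit and to obtain (4). The proof does not use the symmetrized Laplacian or the auxiliary Laplacians and eigenvectors of the other components. The trigger and the delay affect the estimates only through the number $\rho_i$ in (6).

**Remark 3.** For $\sigma_i=0$, condition (9) becomes $(1+2\tau/h)\delta_i<1$. Agent-by-agent bounds of this kind on gain and delay are familiar for linear protocols without events; see [2] and [11, Theorem 13].

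## 4 Numerical example

The two parameter ranges can be compared on the data of the example in [4]. There $n=5$, $h=0.1$, $\sigma_i=1/5$, $\delta_1=\delta_3=\delta_5=1/4$ and $\delta_2=\delta_4=1/5$. Condition (11) allows $\tau<0.03$. Condition (9) allows

$$
\tau<0.1\Big(\frac32-\frac2{\sqrt5}\Big)\approx0.0606,
$$

for every digraph on these agents that has a spanning tree. If the roots are agents 1 and 2, then $(\mu_1,\mu_2)=(4/9,5/9)$. With $x_1(0)=19$ and $x_2(0)=5$, all states tend to $101/9$ for every delay in this larger range.

## 5 Conclusion

The consensus theorems of [4] follow from the one-agent inequality (8), a maximum principle and the conserved average (4). The same argument proves consensus under the weaker condition (9). It assumes a fixed digraph with a spanning tree, a common sampling period and a constant delay shorter than that period. Switching topologies and time-varying delays are not covered.
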